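# On Perceptual Lossy Compression Beyond MSE: Posterior Sampling Is Optimal for Monotone Distortions on Memoryless Real Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Under mean squared error (MSE) and without shared randomness, perfect perceptual quality doubles the least distortion, leaves the optimal encoder unchanged, and is best obtained by posterior sampling. This paper determines how far these facts extend to other symmetric per-sample distortions. *1)* For an i.i.d. real source, posterior sampling is optimal at every positive rate, in the limit of long blocks, for **every** distortion that does not decrease as its arguments move apart and satisfies a moment condition. Neither convexity nor Hilbert structure is needed. *2)* Posterior sampling is optimal for all stationary finite-alphabet sources if and only if the distortion is of negative type. *3)* For the distortion $|x-y|^k$ and stationary ergodic sources with finite $k$-th moment and differential entropy rate, we find the exact high-rate cost of perception. It is at least half a bit per sample, with equality only for MSE. *4)* Among continuous, strictly increasing, unbounded functions of the absolute error, only MSE has a universal cost factor or always preserves optimal encoders.

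## 1. Introduction

A perceptual codec must keep its output close to the input while making it look like a genuine sample. Blau & Michaeli (2019) formalized the second requirement as a constraint on the output distribution. Perception is called perfect when the output and the source have the same law.

Yan et al. (2021) solved the resulting problem for MSE when the terminals share no randomness. The least distortion doubles, an MSE-optimal encoder stays optimal, and an optimal decoder draws a sample from the posterior of the source given the message. The last conclusion reduces decoder design to conditional generative modeling, with no distortion loss.

Their proof expands a square and applies the Cauchy–Schwarz inequality. It says nothing about fourth-power errors, clipped errors, or the probability that an error exceeds a visibility threshold. For general distortions, single-letter formulas are known both for unrestricted perceptual decoders (Saldi et al., 2015) and for posterior sampling (Salehkalaibar et al., 2024). The overview of Chen & Khisti (2026) records that the two formulations agree for squared error. Two questions remain:

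1. For which distortions is posterior sampling an optimal decoder?
2. What replaces the factor of two when the distortion is not MSE?

Our contributions are the following.

First, for i.i.d. real sources and long blocks, we prove that posterior sampling is optimal for every monotone distortion satisfying a moment condition (Theorem 1). The construction does not depend on the distortion. Any perfect-perception code can be replaced by a posterior-sampling code whose per-sample error is stochastically smaller, up to arbitrarily small losses in rate and probability.

Second, we locate the limits of this result (Theorem 2). Once finite-alphabet sources with memory are allowed, it holds precisely for distortions of negative type. It can also fail for i.i.d. symbols in the plane.

Finally, we compute the high-rate cost of perception for every power of the error, for stationary ergodic sources with finite moment and differential entropy rate (Theorem 3). For absolute error the distortion grows by the factor $4/e$. Among continuous, strictly increasing, unbounded error functions, each of the other two conclusions of Yan et al. characterizes MSE (Theorem 4).

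Our argument departs from theirs in two respects. *1)* They keep one of the two conditional laws attached to a message and discard the other. We cut both laws and reassemble the pieces. *2)* Their result holds at each block length for one distortion. Theorem 1 may need longer blocks and a randomized encoder, but treats all monotone distortions at once.

## 2. Preliminaries

### 2.1. Perceptual Quality

The source is a stationary sequence $(X_i)$ with marginal law $\mu$. A *code* of length $t$ is a Markov chain
$$Y=(X_1,\dots,X_t)\to Z\to\hat Y=(\hat X_1,\dots,\hat X_t)$$
with $Z$ countable. Each terminal may use private randomness, and none is shared. The rate is $H(Z)/t$, in nats.

The code has *perfect perception* if $p_{\hat Y}=p_Y$. It is a *posterior-sampling code* if $p_{\hat Y|Z}=p_{Y|Z}$, which implies perfect perception.

### 2.2. Rate-Distortion-Perception Tradeoff

Throughout, $\Delta$ is a symmetric, nonnegative, measurable function. The distortion of a code is $\frac1t\sum_i\mathbb E\Delta(X_i,\hat X_i)$.

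Let $D(R)$ be the least $d$ such that, for every $\varepsilon>0$, some code of some length has rate at most $R+\varepsilon$ and distortion at most $d+\varepsilon$. Define $D_{\rm per}(R)$ and $D_{\rm ps}(R)$ in the same way, using only perfect-perception codes and posterior-sampling codes, respectively. Then
$$D(R)\le D_{\rm per}(R)\le D_{\rm ps}(R).$$

For measures $p,q$, possibly signed, write $\Delta(p,q)=\iint\Delta\,dp\,dq$. For probability measures, $\|p-q\|=\sup_A|p(A)-q(A)|$. Our moment condition is
$$\Delta(x,y)\le a(x)+a(y)\quad\text{for some }a\ge0\text{ with }\mathbb E\,a(X_1)<\infty.\tag{1}$$

### 2.3. Distortion Measures Beyond MSE

A distortion on $\mathbb R$ is *monotone* if
$$\Delta(x,z)\ge\max\{\Delta(x,y),\Delta(y,z)\}\qquad\text{whenever }x\le y\le z.\tag{2}$$
This is the condition of Robinson (1951). It holds for $\rho(|x-y|)$ with any nondecreasing $\rho\ge0$, and it survives any increasing change of the intensity scale.

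A distortion on any alphabet is of *negative type* (Schoenberg, 1938) if
$$\Delta(p,p)+\Delta(q,q)\le2\Delta(p,q)\tag{3}$$
for all finitely supported probability measures $p,q$.

Inequality (3) is the property of MSE that Yan et al. use. Monotone distortions can violate it badly. Take $\Delta=|x-y|^4$, let $p$ be the point mass at $0$, and let $q$ be uniform on $\{-1,1\}$. The two sides of (3) are then $8$ and $2$.

## 3. Main Results and Proposed Training Framework

### 3.1. Analysis of Posterior Sampling Under Monotone Distortions

Inequality (3) can be repaired by exchanging mass between $p$ and $q$, and the exchange costs no information. Proofs not given in this section are in the supplementary material.

**Lemma 1 (median swap).** *For any probability measures $p,q$ on $\mathbb R$, there are probability measures $r,s$ with $r+s=p+q$ such that*
$$\mathrm{KL}(r\|\nu)+\mathrm{KL}(s\|\nu)\le\mathrm{KL}(p\|\nu)+\mathrm{KL}(q\|\nu)\tag{4}$$
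*for every probability measure $\nu$, and*
$$\Delta(r,r)+\Delta(s,s)\le2\Delta(p,q)\tag{5}$$
*for every monotone $\Delta$.*

To construct the pair, cut the line at a median of $|p-q|$. The measure $r$ takes the larger of the two densities on the left and the smaller on the right, and $s$ takes the rest. In the example above, $r$ and $s$ are uniform on $\{-1,0\}$ and $\{0,1\}$, and the left side of (5) equals $1$.

Now take an i.i.d. real source and a perfect-perception code. For each position $i$ and message $z$, apply Lemma 1 to
$$p_{i,z}=p_{X_i|Z=z},\qquad q_{i,z}=p_{\hat X_i|Z=z},$$
obtaining $r_{i,z}$ and $s_{i,z}$. Let $U$ take each value $(i,z,\pm)$ with probability $p_Z(z)/(2t)$. Given $U$, draw $X$ and $X'$ independently from $r_{i,z}$ if the sign is $+$, and from $s_{i,z}$ otherwise.

Both $p_{i,Z}$ and $q_{i,Z}$ average to $\mu$, so $X\sim\mu$. By (4),
$$I(X;U)\le\frac1{2t}\sum_{i=1}^t\big[I(X_i;Z)+I(\hat X_i;Z)\big]\le\frac{H(Z)}t.\tag{6}$$
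The last step holds because $Y$ and $\hat Y$ each have independent coordinates. Since $X_i$ and $\hat X_i$ are independent given $Z$, (5) gives
$$\mathbb E\Delta(X,X')\le\frac1t\sum_i\mathbb E\Delta(p_{i,Z},q_{i,Z})=\frac1t\sum_i\mathbb E\Delta(X_i,\hat X_i)\tag{7}$$
for every monotone $\Delta$. Soft covering turns $U$ into a code and yields our main result.

**Theorem 1.** *Let the source be i.i.d. and real-valued.*

*(a) Given a perfect-perception code of finite rate and $\varepsilon>0$, there is a single posterior-sampling code whose rate is larger by at most $\varepsilon$ and whose distortion is larger by at most $\varepsilon$ for every monotone $\Delta$ with values in $[0,1]$.*

*(b) If $\Delta$ is monotone and satisfies (1), then for every $R>0$,*
$$D_{\rm per}(R)=D_{\rm ps}(R)=\inf_{U:\,I(X;U)\le R}\mathbb E\Delta(X,X'),\tag{8}$$
*where $X\sim\mu$ and $X,X'$ are conditionally i.i.d. given $U$.*

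*(c) Suppose in addition that $\Delta=\rho(|x-y|)$, where $\rho$ is locally absolutely continuous, $\rho(0)=0$ and $\rho'>0$ almost everywhere. Along any sequence of perfect-perception codes with rates tending to $R$ and distortions tending to $D_{\rm per}(R)$,*
$$\frac1t\sum_i\mathbb E\,\mathrm{MMD}^2(p_{X_i|Z},p_{\hat X_i|Z})\to0,$$
*where $\mathrm{MMD}^2(p,q)=\iint e^{-(x-y)^2}\,d(p-q)(x)\,d(p-q)(y)$.*

Taking $\Delta=\mathbf 1\{|x-y|>\theta\}$ in (a) controls the error probability at all thresholds $\theta$ at once. Part (b) says that matching the conditional law costs no more than matching the marginal law. Since MMD is a metric on probability measures, part (c) gives a converse: optimal decoders must approach the posterior, sample by sample on average.

### 3.2. Sources with Memory and Vector Sources

Neither assumption on the source can be dropped.

**Theorem 2.** *Let $\Delta$ be a distortion on an arbitrary alphabet.*

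*(a) If $\Delta$ is of negative type and the source takes finitely many values, then every perfect-perception code can be replaced by a posterior-sampling code with the same length, the same rate and no larger distortion.*

*(b) If $\Delta$ is not of negative type, then $D_{\rm per}(R)<D_{\rm ps}(R)$ for some stationary ergodic finite-state Markov source and some $R>0$.*

*(c) For $\Delta(x,y)=(\|x-y\|_2-1)_+$ on $\mathbb R^2$, some i.i.d. source on four points has $D_{\rm per}(R)=0<D_{\rm ps}(R)$ at some $R>0$.*

Part (a) is the argument of Yan et al. with (3) in place of Cauchy–Schwarz. Part (b) shows that no other distortion works for all sources.

In (a), a symbol may be a whole image. The hypothesis holds for $L_1$ distance and for squared distances between features. It also holds for $1-\mathrm{SSIM}$ in its usual two-factor form, because each factor is a positive semidefinite kernel:
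$$\frac{2\langle u,v\rangle+C}{|u|^2+|v|^2+C}=(2\langle u,v\rangle+C)\int_0^\infty e^{-\lambda C}e^{-\lambda|u|^2}e^{-\lambda|v|^2}d\lambda .$$

### 3.3. The Cost of Perceptual Reconstruction

Let $h$ denote differential entropy. For $k>0$ define
$$A_k=\inf_N e^{-kh(N)}\,\mathbb E|N|^k,\qquad B_k=\inf_N e^{-kh(N)}\,\mathbb E|N-N'|^k.$$
Here $N$ ranges over real variables with finite $k$-th moment and finite entropy, and $N'$ is an independent copy. The constant $A_k$ is the classical one, attained exactly by the densities proportional to $e^{-\lambda|x|^k}$.

**Theorem 3.** *Let $\Delta=|x-y|^k$. Let the source be real, stationary and ergodic, with $\mathbb E|X_1|^k<\infty$ and finite differential entropy rate $\bar h$. Then for all $R>0$,*
$$D_{\rm per}(R)\ge B_ke^{k(\bar h-R)}.\tag{9}$$
*As $R\to\infty$, both $D_{\rm per}(R)$ and $D_{\rm ps}(R)$ are asymptotic to this bound, and*
$$\frac{D_{\rm per}(R)}{D(R)}\to c_k:=\frac{B_k}{A_k}\ge2^{k/2}.$$
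*Equality holds only for $k=2$. Moreover, $c_1=4/e$.*

So for these sources, posterior sampling becomes optimal again at high rate despite the memory. In terms of rate, perception costs $k^{-1}\log_2c_k$ bits per sample. This is half a bit for MSE and strictly more for every other power.

**Theorem 4.** *Let $\Delta=\rho(|x-y|)$ on $\mathbb R$, with $\rho$ continuous, strictly increasing and unbounded, and $\rho(0)=0$. The following are equivalent.*

*(a) $\rho(u)=\rho(1)u^2$.*

*(b) There is a constant $\kappa$ such that $D_{\rm per}(R)=\kappa D(R)$ for all finitely supported i.i.d. sources and all $R>0$.*

*(c) For every finitely supported source and every $M$, each length-one, $M$-message encoder that is optimal without a perception constraint is also optimal under perfect perception.*

### 3.4. A Framework for Perceptual Reconstruction Beyond MSE

These results suggest the following modification of the two-stage design of Yan et al.

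*i) Encoder optimization.* Subject to the rate constraint, minimize the distortion between two source blocks that receive the same message:
$$\sum_z\frac1{p_Z(z)}\,\mathbb E\big[p_{Z|Y}(z|Y_1)\,p_{Z|Y}(z|Y_2)\,\Delta_t(Y_1,Y_2)\big].$$
Here $Y_1,Y_2$ are independent source blocks and $\Delta_t$ is the average per-sample distortion. This objective involves no decoder. By Theorem 4, the ordinary reconstruction loss cannot replace it in general.

*ii) Decoder optimization.* Fix the encoder and fit a generative model to $p_{Y|Z}$, with no distortion loss.

The objective in step i) is exactly the distortion of posterior sampling. If both steps are solved exactly, the design therefore approaches $D_{\rm per}(R)$ for long blocks, under the hypotheses of Theorem 1(b) or Theorem 2(a).

## 4. Illustration

### 4.1. Absolute Error with or without Perception Constraint

Take $\Delta=|x-y|$ and an i.i.d. standard logistic source, with density $f$ and entropy $2$. Appendix E shows that $B_1=2/e^2$, so (9) gives $D_{\rm per}(R)\ge2e^{-R}$.

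The logistic characteristic function is $\prod_{j\ge1}(1+\omega^2/j^2)^{-1}$. For $0<c<1$, the ratio
$$\frac{1+c^2\omega^2}{1+\omega^2}=c^2+\frac{1-c^2}{1+\omega^2}$$
is a characteristic function. Hence $X=U+e^{-R}N$ for some $U$, with $N$ standard logistic and independent of $U$. This choice has $I(X;U)=R$ and $\mathbb E|X-X'|=2e^{-R}$. By (8),
$$D_{\rm per}(R)=2e^{-R}\qquad\text{for all }R>0.$$

Without the perception constraint, Shannon's lower bound is $d=(e/2)e^{-R}$. Since $f''=f(1-6f)\le f$, the function $f-d^2f''$ is a density when $d\le1$. Its convolution with the Laplace density of scale $d$ is $f$, so the bound is tight. The cost of perception is thus exactly $4/e\approx1.47$ at every rate $R\ge\log(e/2)$.

### 4.2. Related Works

The closest work is Yan et al. (2021). The MSE factor of two was also proved by Theis & Agustsson (2021). Saldi et al. (2015) and Wagner (2022) characterize $D_{\rm per}$ for memoryless sources by optimizing over two conditional laws. Salehkalaibar et al. (2024) characterize the conditional-distribution formulation, which at perfect perception gives the right side of (8). The new content of (8) is that these two quantities coincide.

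Yadav et al. (2026) study when a scheme based on log-likelihood loss reproduces the optimal coupling of the information rate-distortion-perception function. That is a different benchmark, corresponding to shared randomness. The observation behind Theorem 2(a) also links low-rank self-transport to clustering (Scetbon & Cuturi, 2022).

The exchange of larger and smaller densities in Lemma 1 resembles two-point symmetrization (Baernstein & Taylor, 1976), although it uses no reflection. Our coding step uses the likelihood encoder (Cuff, 2013; Song et al., 2016). The small-noise argument in Theorem 3 follows the method for Shannon's lower bound (Linder & Zamir, 1994), and the extremal property of the logistic law is known (Hosking, 2007). Theorem 4(c) is similar in spirit to the equivalence of losses for quantizer design studied by Nguyen et al. (2009).

## 5. Conclusion

The three known properties of perceptual compression under MSE have different scopes. Within the class of Theorem 4, the universal cost factor and the unchanged encoder belong to squared error alone. The optimality of posterior sampling is much more general. For i.i.d. real sources and long blocks, monotonicity and a moment condition suffice. For all stationary finite-alphabet sources, the exact condition is negative type.

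## References

- Baernstein, A. and Taylor, B. A. Spherical rearrangements, subharmonic functions, and \*-functions in n-space. *Duke Math. J.*, 1976.
- Barron, A. R. The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.*, 1985.
- Berger, T. *Rate Distortion Theory*. Prentice-Hall, 1971.
- Blau, Y. and Michaeli, T. Rethinking lossy compression: the rate-distortion-perception tradeoff. *ICML*, 2019.
- Chen, J. and Khisti, A. An overview of rate-distortion-perception theory. arXiv:2609.15580, 2026.
- Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- Hosking, J. R. M. Distributions with maximum entropy subject to constraints on their L-moments or expected order statistics. *J. Statist. Plann. Inference*, 2007.
- Linder, T. and Zamir, R. On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inf. Theory*, 1994.
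- Nguyen, X., Wainwright, M. J., and Jordan, M. I. On surrogate loss functions and f-divergences. *Ann. Statist.*, 2009.
- Robinson, W. S. A method for chronologically ordering archaeological deposits. *American Antiquity*, 1951.
- Saldi, N., Linder, T., and Yüksel, S. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 2015.
- Salehkalaibar, S., Chen, J., Khisti, A., and Yu, W. Rate-distortion-perception tradeoff based on the conditional-distribution perception measure. *IEEE Trans. Inf. Theory*, 2024.
- Scetbon, M. and Cuturi, M. Low-rank optimal transport: approximation, statistics and debiasing. *NeurIPS*, 2022.
- Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
- Song, E. C., Cuff, P., and Poor, H. V. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 2016.
- Theis, L. and Agustsson, E. On the advantages of stochastic encoders. arXiv:2102.09270, 2021.
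- Wagner, A. B. The rate-distortion-perception tradeoff: the role of common randomness. arXiv:2202.04147, 2022.
- Yadav, A. K., Song, D., Shkel, Y., and Özgür, A. Log-likelihood loss for semantic compression. arXiv:2601.16461, 2026.
- Yan, Z., Wen, F., Ying, R., Ma, C., and Liu, P. On perceptual lossy compression: the cost of perceptual reconstruction and an optimal training framework. *ICML*, 2021.

# Supplementary Material

We first prove Lemma 1 and a coding lemma, and then the four theorems.

## A. Proof of Lemma 1

**Construction.** Put $w=p\wedge q$ and write $p=w+\alpha$, $q=w+\beta$. The measures $\alpha,\beta$ are mutually singular and have the same mass $m$. If $m=0$, take $r=s=p$.

Otherwise let $c$ be a median of $\alpha+\beta$. Let $\chi=1$ to the left of $c$ and $\chi=0$ to the right. Choose $\chi(c)\in[0,1]$ so that $\int\chi\,d(\alpha+\beta)=m$. Set
$$\alpha_L=\chi\alpha,\quad\alpha_R=(1-\chi)\alpha,\quad\beta_L=\chi\beta,\quad\beta_R=(1-\chi)\beta,$$
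$$r=w+\alpha_L+\beta_L,\qquad s=w+\alpha_R+\beta_R.$$
Then $r,s$ are probability measures with sum $p+q$. The measures $\alpha_L$ and $\beta_R$ have equal mass, and so do $\beta_L$ and $\alpha_R$.

**Information.** We may assume $p,q\ll\nu$. In terms of densities,
$$r=\chi\max(p,q)+(1-\chi)\min(p,q),$$
and $s$ is the opposite combination. Convexity of $u\log u$ gives (4) after integration.

**Distortion.** Truncation preserves (2). By monotone convergence we may therefore assume $\Delta\le L$. Define two signed measures of total mass zero,
$$f=\alpha_L-\beta_R,\qquad g=\beta_L-\alpha_R.$$
Then $p-q=f-g$ and $r-s=f+g$. Bilinearity and $r+s=p+q$ give
$$\begin{aligned}\Delta(r,r)+\Delta(s,s)-2\Delta(p,q)&=\tfrac12\Delta(r-s,r-s)+\tfrac12\Delta(p-q,p-q)\\&=\Delta(f,f)+\Delta(g,g).\end{aligned}\tag{10}$$

We show that $\Delta(f,f)\le0$. Let $K_\theta=\mathbf 1\{\Delta\le\theta\}$. Since $\Delta=\int_0^L(1-K_\theta)\,d\theta$ and $f$ has mass zero,
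$$\Delta(f,f)=-\int_0^LK_\theta(f,f)\,d\theta.$$
Fix $\theta$ and define
$$I_-=\{x\le c:\Delta(x,c)\le\theta\},\qquad I_+=\{y\ge c:\Delta(c,y)\le\theta\}.$$
Condition (2) has two consequences.

- $K_\theta=1$ on $I_-\times I_-$ and on $I_+\times I_+$. For example, $x\le x'\le c$ implies $\Delta(x,x')\le\Delta(x,c)$.
- If $x\le c\le y$ and $K_\theta(x,y)=1$, then $x\in I_-$ and $y\in I_+$.

The measure $\alpha_L$ is carried by $(-\infty,c]$ and $\beta_R$ by $[c,\infty)$. Therefore
$$K_\theta(f,f)\ge\alpha_L(I_-)^2+\beta_R(I_+)^2-2\alpha_L(I_-)\beta_R(I_+)\ge0.$$
The same argument gives $\Delta(g,g)\le0$, and (10) yields (5). ∎

## B. Coding with an Exact Posterior Decoder

Suppose $\Delta(x,y)\le a(x)+a(y)$, and let $\pi,\pi'$ be couplings of a law $\nu$ with itself, where $a\in L^1(\nu)$. Splitting $\Delta$ at level $L$ gives
$$\Big|\int\Delta\,d\pi-\int\Delta\,d\pi'\Big|\le L\|\pi-\pi'\|+2\int(a-L/2)_+\,d\nu.\tag{11}$$
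Thus distortion is uniformly continuous in total variation on such couplings.

The *pair law* of two random blocks is the joint law of their entries at a common, uniformly chosen position.

**Lemma 2.** *For each $n$, let $U^{(n)}$ be jointly distributed with $Y=(X_1,\dots,X_n)$. Suppose their information density $\iota_n$ satisfies $\iota_n/n\to I$ in probability, and let $R>I$. Let $\pi_n$ be the pair law of $Y$ and a conditionally i.i.d. copy given $U^{(n)}$.*

*(i) Under (1), there are length-$n$ posterior-sampling codes of rate at most $R$ and distortion at most $\int\Delta\,d\pi_n+o(1)$.*

*(ii) If $U^{(n)}=(U_1,\dots,U_n)$, the pairs $(X_i,U_i)$ are i.i.d., and $U_1$ is countable, then there are posterior-sampling codes of rate at most $R$ whose pair laws converge to $\pi_1$ in total variation.*

*Proof.* Draw $M=\lfloor e^{nR}\rfloor$ independent codewords $u_z$ from the law of $U^{(n)}$. Given the codebook, define an ideal law $Q$: the index $Z$ is uniform, and $Y,\hat Y$ are drawn independently from $p_{Y|U^{(n)}=u_Z}$.

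Put $\delta=\|Q_Y-p_Y\|$. The soft covering lemma (Cuff, 2013) states that, for every $\gamma$,
$$\mathbb E\delta\le\Pr(\iota_n>\gamma)+\tfrac12\sqrt{e^\gamma/M}.$$
Taking $\gamma=n(I+R)/2$ gives $\mathbb E\delta\to0$.

The actual code applies the encoder $Q_{Z|Y}$, extended arbitrarily on $Q_Y$-null sets, to the true source. It decodes with the resulting true posterior. Call its law $P$. The laws of $(Z,Y)$ under $P$ and $Q$ are at distance $\delta$. Hence
$$\|P_ZP_{Y|Z}-P_ZQ_{Y|Z}\|\le2\delta,\qquad\|P_{YZ\hat Y}-Q_{YZ\hat Y}\|\le3\delta.$$

Averaged over codebooks, the ideal pair law is $\pi_n$. The averaged actual pair law is thus within $3\mathbb E\delta$ of $\pi_n$, and both have marginals $\mu$. By (11), the averaged distortion is $\int\Delta\,d\pi_n+o(1)$. Some codebook does at least as well, which proves (i).

In case (ii), the ideal pair law is $\sum_u\hat p(u)\,p_{X|u}\otimes p_{X|u}$, where $\hat p$ is the empirical law of all symbols in the codebook. Since $U_1$ is countable, $\mathbb E\|\hat p-p_{U_1}\|\to0$. Choose codebooks for which both this distance and $\delta$ tend to zero. ∎

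## C. Proof of Theorem 1

**(a)** Take $U$ from Section 3.1. By (6) and the law of large numbers, Lemma 2(ii) applies at any rate above that of the given code. It gives a code whose pair law is within $\varepsilon$ of the law of $(X,X')$. Now apply (7).

**(b)** Let $F(R)$ be the infimum in (8). It is finite by (1) and convex by time sharing, so it is continuous on $(0,\infty)$. Equations (6) and (7) give $D_{\rm per}(R)\ge F(R)$. Lemma 2(i) gives $D_{\rm ps}(R)\le F(R)$. Since $D_{\rm per}\le D_{\rm ps}$, all three are equal.

**(c)** For the $j$-th code, construct $(X,X')$ as in Section 3.1 and put
$$G_j(\theta)=\frac1t\sum_i\Pr(|X_i-\hat X_i|>\theta)-\Pr(|X-X'|>\theta).$$
By (7), $0\le G_j\le1$. If the code has rate $R_j$ and distortion $d_j$, then
$$\int_0^\infty G_j\rho'\,d\theta\le d_j-F(R_j)\to0.$$
Since $\rho'>0$ almost everywhere, every subsequence has a further subsequence along which $G_j\to0$ almost everywhere. Dominated convergence gives $\int_0^\infty G_j(\theta)\,2\theta e^{-\theta^2}d\theta\to0$.

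This integral is the gap in (7) for the distortion $1-e^{-(x-y)^2}$. By the first equality in (10), it equals
$$\frac1{4t}\sum_i\mathbb E\big[\mathrm{MMD}^2(p_{i,Z},q_{i,Z})+\mathrm{MMD}^2(r_{i,Z},s_{i,Z})\big].$$
Both terms are nonnegative, so the first tends to zero. ∎

## D. Proof of Theorem 2

**(a)** Since $\hat Y$ has the source law, both $p_{Z|Y}$ and $p_{Z|\hat Y}$ are valid encoders with the same message law. Their posterior samplers have distortions
$$\frac1t\sum_i\mathbb E\Delta(p_{i,Z},p_{i,Z})\qquad\text{and}\qquad\frac1t\sum_i\mathbb E\Delta(q_{i,Z},q_{i,Z}).$$
By (3), one of these is at most the original distortion.

**(b)** Choose finitely supported $p,q$ with $\Delta(p-q,p-q)>0$. Removing their common part and renormalizing, we may assume that their supports are disjoint. Write $\Delta(p-q,p-q)=4\gamma$ and $\mu=(p+q)/2$.

Let $(S_i)$ be a stationary symmetric binary Markov chain with flip probability $\eta\in(0,\frac12)$. Given this chain, draw the $X_i$ independently from $p$ or $q$ according to $S_i$. Because $X_i$ determines $S_i$, the source is an ergodic Markov chain.

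Consider the code that sends $S^t=(S_1,\dots,S_t)$ and draws each $\hat X_i$ independently from the law of the *opposite* state. By symmetry it has perfect perception. Its rate tends to the binary entropy $R=h_2(\eta)$, so
$$D_{\rm per}(R)\le\Delta(p,q)=\Delta(\mu,\mu)-\gamma.$$

Now take a posterior-sampling code of rate $R'$. Conditional independence gives $\sum_iI(X_i;Z\mid S^t)\le tR'$. Let $\bar p_i$ be the mixture of $p$ and $q$ with weights $p_{S_i|Z}$. By convexity and Pinsker's inequality,
$$\frac1t\sum_i\mathbb E\|p_{i,Z}-\bar p_i\|\le\sqrt{R'/2}.$$
We can write $\bar p_i=\mu+\lambda_i(p-q)$ with $\mathbb E\lambda_i=0$. Hence
$$\mathbb E\Delta(\bar p_i,\bar p_i)=\Delta(\mu,\mu)+4\gamma\,\mathbb E\lambda_i^2\ge\Delta(\mu,\mu).$$
If $L$ bounds $\Delta$ on the support, then $|\Delta(\nu,\nu)-\Delta(\nu',\nu')|\le2L\|\nu-\nu'\|$. It follows that
$$D_{\rm ps}(R)\ge\Delta(\mu,\mu)-L\sqrt{2R}.$$
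This exceeds $D_{\rm per}(R)$ when $\eta$ is small.

**(c)** Let $\mu$ give mass $5/8$ to the origin and $1/8$ to each cube root of unity. Then $\mu=(p+q)/2$, where $p$ is the point mass at the origin and $q$ is uniform on the four points.

Given a fair bit $U$, draw $(X,\hat X)$ from $p\otimes q$ or from $q\otimes p$. The distortion is zero, and
$$I(X;U)=I(\hat X;U)=H(\mu)-\log2=:R>0.$$
On finite alphabets, the distortion of any Markov chain $X\to U\to\hat X$ with both marginals $\mu$ is achievable with perfect perception at rate $\max\{I(X;U),I(\hat X;U)\}$ (Saldi et al., 2015). Thus $D_{\rm per}(R)=0$.

Suppose that $D_{\rm ps}(R)=0$. Take a sequence of codes showing this, and consider the posterior at a uniformly chosen position. Along a subsequence it converges in law to a random probability vector $\nu$ with
$$\mathbb E\nu=\mu,\qquad\mathbb EH(\nu)\ge H(\mu)-R=\log2,\qquad\mathbb E\Delta(\nu,\nu)=0.$$
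Distinct roots have positive distortion, so $\nu$ charges at most one root almost surely. Then $\mathbb EH(\nu)=\mathbb Eh_2(\nu(0))\le h_2(5/8)<\log2$, a contradiction. ∎

## E. Proof of Theorem 3

**Lower bound.** Take a perfect-perception code of rate $R'$. Stationarity gives $h(Y)\ge t\bar h$, so
$$\frac1t\sum_ih(X_i|Z)\ge\frac{h(Y)-H(Z)}t\ge\bar h-R'.$$
The same holds for $\hat Y$. Apply Lemma 1 to $p=p_{i,z}$ and $q=q_{i,z}$. Taking $\nu$ with density proportional to $e^{-|x|^k}$ in (4), and using $r+s=p+q$, gives $h(r)+h(s)\ge h(p)+h(q)$. Therefore
$$\Delta(p,q)\ge\frac{B_k}2\big(e^{kh(r)}+e^{kh(s)}\big)\ge B_k\,e^{k(h(p)+h(q))/2}.$$
Averaging over $i,z$ and using Jensen's inequality proves (9).

**Upper bound.** Fix an admissible $N$. Let $U_i=X_i+\varepsilon N_i$, where the $N_i$ are i.i.d. copies of $N$ independent of the source. The process $(U_i)$ is stationary and ergodic. Write its entropy rate as $\bar h+\delta(\varepsilon)$, where $0\le\delta(\varepsilon)<\infty$.

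We claim that $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. For fixed $n$, the block $U^n$ converges to $X^n$ in law, and its $k$-th moments converge. Lower semicontinuity of relative entropy, with reference density proportional to $\exp(-\sum|x_i|^k)$, gives $\limsup h(U^n)\le h(X^n)$. Since $\bar h+\delta(\varepsilon)\le h(U^n)/n$ for every $n$, the claim follows.

For a stationary ergodic process with finite differential entropy rate, $-\frac1n\log p(U^n)$ converges almost surely to that rate (Barron, 1985). Together with the law of large numbers for $(N_i)$, this shows that Lemma 2 applies with
$$I=\bar h+\delta(\varepsilon)-h(N)-\log\varepsilon.$$

Posterior sampling from $U^n$ has errors $\varepsilon(\tilde N_i-N_i)$, where $\tilde N^n$ is a conditionally i.i.d. copy of $N^n$ given $U^n$. Moreover,
$$\sum_iI(N_i;\tilde N_i)\le I(N^n;U^n)=h(U^n)-h(X^n)=n\delta(\varepsilon)+o(n).$$
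By Pinsker's inequality, the pair law of $N^n,\tilde N^n$ is within $\sqrt{\delta(\varepsilon)/2}+o(1)$ of the law of $(N,N')$. The two have the same marginals. By (11), the limiting distortion is $\varepsilon^k(\mathbb E|N-N'|^k+o(1))$ as $\varepsilon\to0$.

Fix $\eta>0$ and set $\varepsilon=e^{\bar h-h(N)-R+\eta}$. For large $R$ we have $I<R$, so
$$\limsup_{R\to\infty}e^{k(R-\bar h)}D_{\rm ps}(R)\le e^{k\eta}\,e^{-kh(N)}\,\mathbb E|N-N'|^k.$$
Letting $\eta\to0$ and optimizing over $N$ matches (9).

Without the perception constraint, Shannon's lower bound is $D(R)\ge A_ke^{k(\bar h-R)}$. Using $U_i$ itself as the reproduction gives distortion $\varepsilon^k\mathbb E|N|^k$ at information rate $I$. The source coding theorem for ergodic sources (Berger, 1971) then yields $D(R)\sim A_ke^{k(\bar h-R)}$.

**The constant.** The entropy power inequality states that $h(N-N')\ge h(N)+\frac12\log2$, with equality only for Gaussian $N$. Hence
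$$\mathbb E|N-N'|^k\ge A_ke^{kh(N-N')}\ge2^{k/2}A_ke^{kh(N)},\tag{12}$$
and $c_k\ge2^{k/2}$.

The infimum $B_k$ is attained. To see this, normalize a minimizing sequence to have median zero and $\mathbb E|N_j-N_j'|^k=1$. Then $\mathbb E|N_j|^k\le2$. A subsequence converges in law to some $N$, with convergence of the moments of order $k/2$. Fatou's lemma gives $\mathbb E|N-N'|^k\le1$. Lower semicontinuity, with reference density proportional to $e^{-|x|^{k/2}}$, gives $h(N)\ge\limsup h(N_j)$. So $N$ is a minimizer.

If $c_k=2^{k/2}$, this minimizer gives equality throughout (12). Then $N-N'$ is Gaussian and has density proportional to $e^{-\lambda|x|^k}$, which forces $k=2$. Conversely, $c_2=2$ because $\mathbb E(N-N')^2=2\operatorname{Var}N$.

For $k=1$, let $N$ have density $f$ and distribution function $\Phi$. Since $\Phi(N)$ is uniform, Jensen's inequality gives
$$\mathbb E|N-N'|=2\int\Phi(1-\Phi)\,dx\ge2\,\mathbb E\frac{\Phi(N)(1-\Phi(N))}{f(N)}\ge2e^{h(N)-2}.$$
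The logistic law, for which $f=\Phi(1-\Phi)$, attains equality. Thus $B_1=2/e^2$. Since $A_1=1/(2e)$, we get $c_1=4/e$. ∎

## F. Proof of Theorem 4

That (a) implies (b) and (c) is the result of Yan et al. (2021). Indeed, conditional independence gives
$$\mathbb E|Y-\hat Y|^2\ge\mathbb E|Y-\mathbb E[Y|Z]|^2+\mathbb E|\hat Y-\mathbb E[\hat Y|Z]|^2.$$
Each term is at least the classical optimum, and posterior sampling from a classical encoder gives twice its least MSE.

For the converses, define
$$Q(\nu)=\Delta(\nu,\nu),\qquad V(\nu)=\min_c\int\rho(|x-c|)\,d\nu(x).$$
We show that each of (b) and (c) makes $Q/V$ constant over two-point laws, and that this forces (a).

**From (b).** Let $R\to0$ for the i.i.d. source with a two-point marginal $\nu$. By Pinsker's inequality, the conditional laws of $X_i$ given $Z$ approach $\nu$ in average total variation. Under perfect perception, so do those of $\hat X_i$. Reproductions can be restricted to the convex hull of the support, where $\Delta$ is bounded. Therefore $D(R)\to V(\nu)$ and $D_{\rm per}(R)\to Q(\nu)$, so $Q=\kappa V$.

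**From (c).** Suppose two-point laws $\nu_1,\nu_2$ have $Q_1/V_1>Q_2/V_2$. Choose positive weights with $w_1+w_2=1$ such that
$$w_1V_1<w_2V_2,\qquad w_1Q_1>w_2Q_2.$$
Translate $\nu_2$ so that the two supports are separated by a large gap $L$. Take the source $w_1\nu_1+w_2\nu_2$ and $M=3$.

A classical optimum can be taken deterministic, so it merges two of the four points. Since $\rho$ is unbounded, for large $L$ it is optimal to merge the points of $\nu_1$ and separate those of $\nu_2$.

Use this encoder with any perfect-perception decoder. Let $\eta$ be the probability that $X$ and $\hat X$ lie in different clusters. Given the merged message, $X\sim\nu_1$ is independent of $\hat X$. The part of the output law that comes from this message and lies in the first cluster is $w_1\nu_1$ minus a measure of mass at most $\eta$. If $\ell$ is the diameter of the first cluster, the distortion is therefore at least
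$$w_1Q_1-\eta\rho(\ell)+\eta\rho(L)\ge w_1Q_1.$$
Merging the points of $\nu_2$ instead gives the smaller distortion $w_2Q_2$. This contradicts (c).

**A constant ratio forces (a).** Suppose that for all $\ell>0$ and $\lambda\in(0,1)$,
$$2\lambda(1-\lambda)\rho(\ell)=\kappa\min_{0\le c\le\ell}\big[(1-\lambda)\rho(c)+\lambda\rho(\ell-c)\big].$$
As $\lambda\to0$, the minimizers tend to $0$, and the minimum is asymptotic to $\lambda\rho(\ell)$. Hence $\kappa=2$.

Put $\sigma=\sqrt\rho$, $u=\sigma(c)$ and $v=\sigma(\ell-c)$. The identity becomes
$$\sigma(\ell)^2=\min_{0\le c\le\ell}\left[(u+v)^2+\frac{((1-\lambda)u-\lambda v)^2}{\lambda(1-\lambda)}\right].$$
Choosing $\lambda=u/(u+v)$ shows that $\sigma(\ell)\le u+v$ for every $c\in(0,\ell)$, and this is trivial at the endpoints. Consequently, for each $\lambda$, a minimizer must satisfy both $u+v=\sigma(\ell)$ and $u/(u+v)=\lambda$.

The map $c\mapsto u/(u+v)$ is a bijection from $(0,\ell)$ onto $(0,1)$. Thus $\sigma(c)+\sigma(\ell-c)=\sigma(\ell)$ for all $0<c<\ell$. Being continuous and additive, $\sigma$ is linear, which proves (a). ∎
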